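# HOW FAST MUST PROXIMAL ERRORS VANISH IN A NONMONOTONE BFGS TRUST REGION ALGORITHM?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Gu minimize a strongly convex function by a nonmonotone trust region algorithm that uses approximate proximal points. They assume that the model matrices grow slowly. We show that this assumption cannot be dropped for the BFGS update, safeguarded only by positivity of the computed curvature. Let $\{\bar\epsilon_k\}$ be the prescribed tolerances and let $\omega=(2711/1024)^{1/13}=1.0777\ldots$. Suppose that $\sum\omega^{-k}|\log\bar\epsilon_k|<\infty$, as is the case for geometric tolerances. Then, for every strongly convex function of at least two variables, suitable starting data and admissible errors make the algorithm accept every full step and converge to a nonoptimal point. In the plane this constant is sharp: if $\omega^{-k}\log(1/\bar\epsilon_k)\to\infty$, every infinite run with finitely many rejected steps converges to the minimizer. In higher dimensions the same conclusion holds with $\sqrt{3/2}$ in place of $\omega$. If infinitely many rejections are allowed, and the gradient is recomputed after each, then no prescribed schedule excludes failure.

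**AMS Subject Classification:** 90C25, 90C30, 90C53

**Key Words:** Moreau-Yosida regularization, trust region method, BFGS update, inexact gradient, joint spectral radius

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be strongly convex and possibly nondifferentiable. The problem
$$\min_{x\in\mathbb R^n}f(x)$$
has a unique solution $x^*$, and we write $f^*=f(x^*)$. For fixed $\lambda>0$, the Moreau-Yosida regularization of $f$ is
$$F(x)=\min_{v\in\mathbb R^n}\Phi(x,v),\qquad \Phi(x,v)=f(x-\lambda v)+\frac\lambda2\|v\|^2 .$$
We use the following standard facts, see [6].

**Proposition 1.** *The function $F$ is strongly convex, with minimizer $x^*$ and minimum $f^*$. Its gradient is Lipschitz continuous with constant $1/\lambda$. The function $\Phi$ is locally Lipschitz, $\Phi(x,\nabla F(x))=F(x)$, and*
$$\Phi(x,v)\ge F(x)+\frac\lambda2\|v-\nabla F(x)\|^2. \tag{1}$$

We call $v$ an *$\epsilon$-gradient* at $x$ if $\Phi(x,v)\le F(x)+\epsilon$. This is the approximation of Fukushima and Qi [3]: the approximate proximal point is $x-\lambda v$, and $\Phi(x,v)$ replaces $F(x)$.

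Zhao and Gu [14] combine these approximations with the nonmonotone rule of Gu and Mo [4]. They reduce the tolerance by a fixed factor after each successful step, and they suggest the BFGS formula for the matrices $B_k$. For positive definite matrices, their convergence theorem assumes
$$\sum_{k=1}^\infty\frac1{\max_{j\le k}\|B_j\|}=\infty, \tag{2}$$
a type of condition that goes back to Powell [10]. With exact gradients, BFGS satisfies (2) automatically, because each update adds at most $1/\lambda$ to the trace. Moreover, the proximal point method converges whenever the errors in the proximal points are summable [11]. One might therefore expect (2) to be superfluous under geometric tolerances.

Earlier work on BFGS with errors avoids this question by protecting the update. Mifflin, Sun and Qi [8] update only when the errors pass a test against the computed differences. Xie, Byrd and Nocedal [13], whose work is closest to ours, treat bounded errors. They lengthen the differencing interval and obtain convergence to a neighborhood of the solution.

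The known counterexamples have other causes. Those of Dai [1] and Mascarenhas [7] use nonconvex functions, and those of Xie [12] use gradient jumps that do not tend to zero. The slow trust region examples in [2] use prescribed matrices. We know of no earlier result that determines how fast gradient errors must vanish for the unmodified BFGS update on a strongly convex function.

We show that the required decay is doubly exponential. Put
$$\omega=\left(\frac{2711}{1024}\right)^{1/13}=1.077768\ldots,$$
and consider, for illustration, the tolerances $\exp(-\alpha^k)$ with $\alpha>1$.

- If $\alpha<\omega$, then for every $f$ the algorithm can converge to a nonoptimal point without rejecting a step. The same holds for geometric tolerances (Theorem 7).
- If $n=2$ and $\alpha>\omega$, every infinite run with finitely many rejections converges to $x^*$. For $n\ge3$ this holds when $\alpha>\sqrt{3/2}$ (Theorem 11).
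- If the gradient is recomputed after a rejection, one rejection per iteration is enough to defeat every prescribed schedule (Theorem 8).

The same bounds govern the plain full-step BFGS iteration (Corollary 12). These are worst-case results, in which the errors are chosen adversarially within the tolerances. We do not determine the critical constant for $n\ge3$.

Section 2 states the algorithm. Section 3 constructs the examples, and Section 4 proves the converse results.

## 2. Algorithm

Fix a strictly decreasing sequence $\{\bar\epsilon_k\}$ of positive numbers, called the *schedule*, and put $r_k=\bar\epsilon_{k+1}/\bar\epsilon_k$. In [14] the ratio $r_k$ is constant. Given an approximate gradient $g_k$ at $x_k$, the subproblem is
$$\min\ \phi_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{s.t.}\quad\|s\|\le\Delta_k=c^i\|g_k\|\,\|B_k^{-1}\|. \tag{3}$$
The matrix is updated by
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k} \tag{4}$$
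if $s_k^Ty_k>0$. Otherwise $B_{k+1}=B_k$.

**Algorithm 1.**

*Step 1.* Choose $x_1$, a symmetric positive definite $B_1$, and $c,\eta,\mu\in(0,1)$. Put $\epsilon_1=\bar\epsilon_1$ and compute an $\epsilon_1$-gradient $g_1$ at $x_1$. Set $D_1=\Phi(x_1,g_1)$, $k=1$, $i=0$.

*Step 2.* Stop if $g_k=0$. Otherwise let $s_k$ solve (3).

*Step 3.* Compute an $r_k\epsilon_k$-gradient $v$ at $x_k+s_k$. Go to Step 5 if
$$D_k-\Phi(x_k+s_k,v)\ge-\eta\,\phi_k(s_k). \tag{5}$$

*Step 4 (rejection).* Increase $i$ by one and replace $\epsilon_k$ by $\min\{\bar\epsilon_1\Delta_k^2,r_k\epsilon_k\}$. Recompute $g_k$ with this tolerance and return to Step 2.

*Step 5 (acceptance).* Put $x_{k+1}=x_k+s_k$, $g_{k+1}=v$, $y_k=v-g_k$, $\epsilon_{k+1}=r_k\epsilon_k$ and $D_{k+1}=\mu D_k+(1-\mu)\Phi(x_{k+1},v)$. Update the matrix, increase $k$ by one, set $i=0$ and return to Step 2.

**Remark 1.** For constant $r_k$, this is the algorithm of [14] with BFGS matrices, exact subproblem solutions and stopping threshold zero. No shift of $B_k$ is used, since $B_k$ is positive definite. We read [14] as recomputing the gradient after a rejection, because the proof of its Lemma 6 uses the reduced tolerance. Only Theorem 8 depends on this reading.

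**Remark 2.** When $i=0$, the solution of (3) is the *full step* $s_k=-B_k^{-1}g_k$. Its predicted reduction is $P_k/2$, where $P_k=g_k^TB_k^{-1}g_k$.

## 3. Convergence to Nonoptimal Points

The examples without rejections require the following condition, which every geometric schedule satisfies.

**Assumption 1.** $\sum_{k}\omega^{-k}|\log\bar\epsilon_k|<\infty$.

A *BFGS sequence* consists of nonzero vectors $g_k$ and positive definite matrices $B_k$ that satisfy (4) with
$$s_k=-B_k^{-1}g_k,\qquad y_k=g_{k+1}-g_k,\qquad s_k^Ty_k>0.$$
As in [1, 7], we construct such a sequence first and relate it to a function afterwards. When discussing one update, we omit $k$ and mark the new quantities by $+$.

**Lemma 2.** *Let $s=-B^{-1}g\neq0$, $g_+=g+y$ and $\tau=s^Ty/P>0$. Then*
$$\operatorname{tr}B_+=\operatorname{tr}B-\frac{\|g\|^2}P+\frac{\|y\|^2}{\tau P},\qquad\det B_+=\tau\det B, \tag{6}$$
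$$P_+=\Big(\frac{(1-\tau)^2}\tau-1\Big)P+\frac{y^TB^{-1}y}{\tau^2}\ \ge\ \frac{(1-\tau)^2}\tau P. \tag{7}$$
*If $n=2$, then $PB=gg^T+uu^T$ for some nonzero $u\perp s$, and $U=\|u\|$ satisfies*
$$U^2=P\operatorname{tr}B-\|g\|^2=\|s\|^2\det B. \tag{8}$$
*In this case $y=-\tau g+\beta u$ for some $\beta$. If $g_+\ne0$, then, up to the sign of $u_+$,*
$$\frac{P_+}P=\frac{\beta^2}{\tau^2}+\frac{(1-\tau)^2}\tau,\qquad u_+=\frac{1-\tau}{\sqrt\tau}u+\frac\beta{\tau^{3/2}}y,\qquad\frac{\|s_+\|}{\|s\|}=\frac{U_+}{U\sqrt\tau}. \tag{9}$$

*Proof.* The formulas (6) are the usual trace and determinant identities [9]. The inverse form of (4) gives
$$P_+=\frac{(1-\tau)^2}{\tau}P+(g+y/\tau)^TB^{-1}(g+y/\tau).$$
Since $g^TB^{-1}y=-\tau P$, this proves (7).

The matrix $PB-gg^T$ is positive semidefinite and its kernel is spanned by $s$. For $n=2$ it therefore equals $uu^T$. Taking traces gives the first equality in (8). The second follows from the Cayley-Hamilton identity $I-(\operatorname{tr}B)B^{-1}+(\det B)B^{-2}=0$.

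Put $\hat y=y/\sqrt\tau$. Then
$$PB_+=uu^T+\hat y\hat y^T,\qquad g_+=\frac\beta\tau u+\frac{\tau-1}{\sqrt\tau}\hat y.$$
Thus $P_+/P$ is the squared length of the coordinate vector of $g_+$ in the basis $(u,\hat y)$. Rotating this coordinate vector by a right angle gives $u_+$. The last formula in (9) follows from (6) and (8). □

For $n=2$, we describe a pair $(g,B)$ by
$$\xi=(\xi_1,\xi_2,\xi_3)=\Big(\log\frac{\|s\|}P,\ \log\frac1{\|s\|},\ \log U^2\Big).$$
Three particular updates will act on $\xi$ approximately as the linear maps
$$\begin{aligned}G\xi&=(\xi_1,\ 0,\ \tfrac32\xi_2+\tfrac12\xi_3),\\ R\xi&=(0,\ \xi_2,\ \xi_1+\xi_3),\\ L\xi&=(\xi_1+\tfrac12\xi_3,\ \xi_2+\tfrac12\xi_3,\ 0).\end{aligned}$$
Apply the following thirteen maps to $(1,1,0)$, reading from left to right:
$$G,L,\ \ R,L,\ \ G,L,\ \ R,L,\ \ G,L,\ \ G,R,L. \tag{10}$$
After the successive occurrences of $L$, the first two coordinates are
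$$\Big(\frac74,\frac34\Big),\ \Big(\frac78,\frac{13}8\Big),\ \Big(\frac{67}{32},\frac{39}{32}\Big),\ \Big(\frac{67}{64},\frac{145}{64}\Big),\ \Big(\frac{703}{256},\frac{435}{256}\Big),\ \frac{2711}{1024}(1,1). \tag{11}$$
Hence (10) multiplies $(1,1,0)$ by $\omega^{13}$. The next lemma shows that no other order gives a higher growth rate, so $\omega$ is the joint spectral radius of $\{G,R,L\}$. Its proof uses an invariant polygon, in the manner of [5].

**Lemma 3.** *There is a constant $C$ such that every product of $j$ matrices from the convex hull of $\{G,R,L\}$ has norm at most $C\omega^j$.*

*Proof.* It suffices to consider products of $G,R,L$ acting on nonnegative vectors. Neither $G$ nor $R$ increases $\xi_1+\frac32\xi_2+\xi_3$. Thus the factors up to the first $L$, and those after the last $L$, contribute only a constant.

Divide the other factors into blocks, each consisting of a word in $G,R$ followed by $L$. These blocks act on vectors $(\xi_1,\xi_2,0)$. The block $L$ alone acts as the identity. If the word contains only $G$, only $R$, or both letters, the block is bounded entrywise by, respectively,
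$$\hat G=\begin{pmatrix}1&3/4\\0&3/4\end{pmatrix},\qquad\hat R=\begin{pmatrix}1/2&0\\1/2&1\end{pmatrix},\qquad\hat A=\frac14\begin{pmatrix}1\\1\end{pmatrix}(2,\ 3).$$
Its length is then at least $2$, $2$ or $3$, respectively.

We claim that every product $Q$ of $j\ge0$ factors from $\{\hat G,\hat R\}$ satisfies
$$\omega^{-2j}(2,3)\,Q\,(1,1)^T\le4\omega^3=5.0076\ldots. \tag{12}$$
This bounds the entries of $Q$ by a constant times $\omega^{2j}$. It also gives $\hat AQ\hat A\le\omega^{2j+3}\hat A$. These two bounds imply the lemma.

To prove (12), follow the row vector $(2,3)$ under the maps
$$G'(X,Y)=\omega^{-2}\big(X,\tfrac34(X+Y)\big),\qquad R'(X,Y)=\omega^{-2}\big(\tfrac12(X+Y),Y\big),$$
where $\omega^2=1.161584\ldots$. Let $\mathcal K$ consist of the nonnegative vectors bounded coordinatewise by some point of the triangle $V_1V_2V_3$ below. Computed decimals in both tables are rounded upwards.

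| Vertex | Image under $G'$ | Image under $R'$ |
|---|---|---|
| $V_1=(2.156,\,2.715)$ | $(1.857,\,3.146)$ | $(2.097,\,2.338)$ |
| $V_2=(1.857,\,3.146)$ | $(1.599,\,3.231)$ | $(2.154,\,2.709)$ |
| $V_3=(1.600,\,3.240)$ | $(1.378,\,3.126)$ | $(2.084,\,2.790)$ |

The last image is bounded by $0.8V_1+0.2V_2$, and each of the others is bounded by a vertex. Hence $\mathcal K$ is invariant under both maps. Also $X+Y\le5.003$ on $\mathcal K$.

The next table follows the path $G',R',G',R',G'$ from $(2,3)$ and lists every way to leave it.

| $j$ | $\omega^{2j}(X,Y)$ | $X+Y$ | Next vector off the path |
|---|---|---|---|
| 0 | $(2,\,3)$ | $5$ | $R'$: $(2.153,\,2.583)$ |
| 1 | $(2,\,15/4)$ | $4.951$ | $G'$: $(1.483,\,3.197)$ |
| 2 | $(23/8,\,15/4)$ | $4.911$ | $R'$: $(2.114,\,2.393)$ |
| 3 | $(23/8,\,159/32)$ | $5.005$ | $G'$: $(1.580,\,3.232)$ |
| 4 | $(251/64,\,159/32)$ | $4.884$ | $R'$: $(2.103,\,2.350)$ |
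| 5 | $(251/64,\,1707/256)$ | $4\omega^3$ exactly | $G'$: $(1.597,\,3.234)$; $R'$: $(2.156,\,2.715)$ |

Every vector in the last column is bounded by $V_1$ or $V_3$, and so lies in $\mathcal K$. This proves (12). □

We now realize $G,R,L$ by small changes of the gradient.

**Lemma 4.** *Let $n=2$ and $\frac12\le\|g\|\le2$. Let $\ell\ge C_0$, where $C_0$ is a sufficiently large absolute constant. In each of the following cases there is a vector $y$ with $s^Ty>0$ and $\|y\|\le e^{-\ell/2}$ for which the stated formula holds.*

1. *If $\xi_2-|\xi_3|\ge6\ell$, then $\xi_+=G\xi+\ell(0,2,-4)+O(1)$.*
2. *If $\xi_1\ge2\ell$ and $\xi_1+\xi_3\ge2\ell$, then $\xi_+=R\xi+\ell(1,0,-1)+O(1)$.*
3. *If $\xi_1\ge\ell/2$ and $\xi_3\ge\ell$, then $\xi_+=L\xi+O(1)$.*

*The $O(1)$ terms have absolute bounds.*

*Proof.* Put $\delta=e^{-\ell}$. We write $\asymp$ for equality up to absolute positive factors, and apply (9) in each case.

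1. Take $y=-\tau g+\beta u$ with $\beta=\delta/U$ and $\tau=\|s\|^{1/2}/U$. The hypothesis gives $\tau\le\delta^3$ and $\tau U^2\le\delta^3$. Hence $\|y\|\asymp\delta$ and $\beta^2/\tau\ge1/\delta$. The terms containing $\beta$ therefore dominate in (9), and
$$P_+\asymp\frac{\delta^2P}{\|s\|},\qquad U_+\asymp\delta^2U^{1/2}\|s\|^{-3/4},\qquad\|s_+\|\asymp\delta^2.$$

2. Take $y=\delta s/\|s\|$. Then $\tau=e^{\xi_1-\ell}\ge1/\delta$ and $\tau U^2\ge1/\delta$. Also $|\beta|U=\|y+\tau g\|\asymp\tau$. The terms without $\beta$ now dominate, and
$$P_+\asymp\tau P=\delta\|s\|,\qquad U_+\asymp\sqrt\tau\,U,\qquad\|s_+\|\asymp\|s\|.$$

3. Take $y=\tau Ps/\|s\|^2$ with $\tau=1-1/U$. Then $\tau\asymp1$, $\|y\|\le e^{-\xi_1}\le\sqrt\delta$ and $|\beta|U=\|y+\tau g\|\asymp1$. Hence
$$P_+\asymp P/U^2,\qquad U_+\asymp1,\qquad\|s_+\|\asymp\|s\|/U.$$

Taking logarithms gives the three formulas. □

**Lemma 5.** *Let $\{w_k\}$ be positive and nonincreasing, with $\sum\omega^{-k}|\log w_k|<\infty$. There is a BFGS sequence in $\mathbb R^2$ such that $g_k\to g_\infty\ne0$, $\liminf\|B_k^{-1}\|=0$, and*
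$$\sum_{j\ge k}(\|s_j\|+\|y_j\|)\le2^{-k}w_{k+1}\qquad(k\ge1). \tag{13}$$

*Proof.* Let $T_1,T_2,\ldots$ repeat (10) periodically. Define $\bar\xi^1=(1,1,0)$ and $\bar\xi^{k+1}=T_k\bar\xi^k$. By (11), there is $c_1>0$ such that each coordinate of $\bar\xi^k$ is either zero or at least $c_1\omega^k$.

For $13j-12\le k\le13j$, put
$$\ell_k=C_0+2(13j+2)\log2+2|\log w_{13j+1}|.$$
Thus $\ell_k$ is constant on each period, $\sum\omega^{-k}\ell_k<\infty$, and
$$e^{-\ell_k/2}\le2^{-k-2}\min\{1,w_{k+1}\}. \tag{14}$$

For a large $\Lambda$, choose unit vectors $g_1,u_1$ whose angle has sine $e^{-\Lambda}$, and put $B_1=e^{2\Lambda}(g_1g_1^T+u_1u_1^T)$. Then $P_1=e^{-2\Lambda}$ and $\|s_1\|=e^{-\Lambda}$, so $\xi^1=\Lambda\bar\xi^1$. At step $k$, use the case of Lemma 4 belonging to $T_k$, with $\ell=\ell_k$. We check by induction that its hypotheses hold.

Suppose that the steps before $k$ have been made. By (14), $\frac34\le\|g_k\|\le\frac54$. Since $\xi^{j+1}=T_j\xi^j+O(\ell_j)$, Lemma 3 gives
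$$\|\xi^k-\Lambda\bar\xi^k\|_\infty\le C_1\omega^k,\qquad \ell_k\le C_1\omega^k, \tag{15}$$
with $C_1$ independent of $k$ and $\Lambda$. Take $\Lambda\ge9C_1/c_1$. A coordinate of $\xi^k$ is then at least $8C_1\omega^k$ if the corresponding coordinate of $\bar\xi^k$ is positive. Otherwise its absolute value is at most $C_1\omega^k$.

Before $G$, the vector $\bar\xi^k$ has sign pattern $(+,+,0)$. Before $R$, its first coordinate is positive. The hypotheses of cases 1 and 2 follow. Before $L$, its third coordinate is positive, and so is the first unless the preceding map was $R$. In that event case 2 gives $\xi_1^k=\ell_k+O(1)\ge\ell_k/2$. This completes the induction.

The second coordinate of $\bar\xi^k$ vanishes only directly after $G$ or after the pair $G,R$. At these indices $\xi^k_2=2\ell_k+O(1)$. Hence $\|s_k\|\le e^{-\ell_k}$ for every $k$. Now (14) gives (13), and $g_k$ has a nonzero limit.

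Finally, (8) gives
$$\|B^{-1}\|\le\frac{\operatorname{tr}B}{\det B}=(1+\|g\|^2e^{-\xi_3})e^{\xi_1-\xi_2}.$$
For $k\equiv5\pmod{13}$ we have $\xi_3^k=O(1)$ and $\bar\xi^k=\omega^{k-5}(\frac78,\frac{13}8,0)$. By (15), $\|B_k^{-1}\|\to0$ along these indices if $\Lambda$ is large enough. □

We turn to the acceptance test. For the rest of this section put
$$w_k=(\mu/2)^k\,\bar\epsilon_{k+1}^2.$$
Given $\bar x$ and $\theta>0$, call a pair $(x,v)$ *$k$-close* if
$$\|x-\bar x\|+\|v-\nabla F(\bar x)\|\le\theta w_k.$$

**Lemma 6.** *Let $\kappa>0$. The following statements hold for all sufficiently small $\theta$, uniformly in $k$ and for $\bar x$ in a bounded set.*

1. *If $(x,v)$ is $k$-close, then $v$ is a $(\bar\epsilon_{k+1}^2/\bar\epsilon_1)$-gradient at $x$, and hence an $\bar\epsilon_k$-gradient.*
2. *Let $k\ge2$ and $D_2\ge F(\bar x)+\kappa$. Suppose that the pair used to form $D_j$ is $j$-close for $3\le j\le k$. If $(x_k,g_k)$ is $k$-close and $(x_k+s_k,v)$ is $(k+1)$-close, then (5) holds.*

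*Proof.* By local Lipschitz continuity, there is $K$ such that, for $\theta\le1$, every $k$-close pair satisfies
$$|\Phi(x,v)-F(\bar x)|+|F(x)-F(\bar x)|\le K\theta w_k.$$
This proves statement 1. In statement 2, the recursion for $D_k$ gives
$$D_k-F(\bar x)\ge\mu^{k-2}\kappa-K\theta\sum_{j=3}^k\mu^{k-j}w_j\ge\mu^k(\kappa-K\theta\bar\epsilon_1^2).$$
Both $\Phi(x_k+s_k,v)-F(\bar x)$ and $-\phi_k(s_k)\le\|g_k\|\|s_k\|$ are $O(\theta\mu^k)$. Hence (5) holds for small $\theta$. □

**Theorem 7.** *Suppose that Assumption 1 holds. Let $f:\mathbb R^n\to\mathbb R$ be any strongly convex function, $n\ge2$, and let $\lambda>0$ and $c,\eta,\mu\in(0,1)$ be arbitrary.*

*(a) For every $\bar x\ne x^*$, there are $x_1$, $B_1$ and a run of Algorithm 1 with $x_k\to\bar x$.*

*(b) For $B_1=I/\lambda$ and every $x_1$ with $0<\|x_1-x^*\|<\sqrt{2\lambda\bar\epsilon_1}$, there is a run that converges to a point different from $x^*$.*

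*These runs are infinite, have no rejections, and satisfy $s_k^Ty_k>0$ for all $k$.*

*Proof.* By Assumption 1, Lemma 5 applies to $\{w_k\}$. For an invertible matrix $A$ and $\vartheta>0$, the substitution
$$(g_k,B_k,s_k)\mapsto(\vartheta Ag_k,\ AB_kA^T,\ \vartheta A^{-T}s_k) \tag{16}$$
preserves BFGS sequences. A planar sequence can also be placed in any plane of $\mathbb R^n$, with a fixed positive multiple of the identity on the orthogonal complement.

(a) Put $\bar g=\nabla F(\bar x)$. Choose $0<\rho<\|\bar g\|/2$ so that
$$\|x-\bar x\|\le\rho,\ \ \|v-\bar g\|\le2\rho\quad\Longrightarrow\quad\Phi(x,v)\le F(x)+\bar\epsilon_1. \tag{17}$$
Scale and embed the sequence of Lemma 5 so that $g_\infty=\bar g$. Take a large index $k_0$ from a subsequence on which the planar inverse matrices tend to zero. Discard the earlier terms and renumber $k_0$ as $2$.

We prepend one step. Choose $y_1$ in the plane with $\|y_1\|=\rho$ and $g_2^TB_2^{-1}y_1\le0$. Put
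$$s_1=B_2^{-1}y_1,\qquad g_1=g_2-y_1,\qquad B_1=B_2-\frac{y_1y_1^T}{s_1^Ty_1}+\frac{g_1g_1^T}{-g_1^Ts_1}.$$
Here $-g_1^Ts_1\ge y_1^Ts_1>0$. The first two terms of $B_1$ form a positive semidefinite matrix with kernel spanned by $s_1$. Hence $B_1$ is positive definite, $B_1s_1=-g_1$, and (4) produces $B_2$.

Define $x_k=\bar x-\sum_{j\ge k}s_j$. As $k_0\to\infty$, we have $s_1\to0$, $x_1,x_2\to\bar x$ and $g_2\to\bar g$. By (17), $g_1$ is an $\bar\epsilon_1$-gradient at $x_1$ for large $k_0$. By (1),
$$D_1\ge F(\bar x)+\tfrac12\lambda\rho^2-o(1),\qquad\Phi(x_2,g_2)=F(\bar x)+o(1),\qquad P_1=o(1). \tag{18}$$
Thus the first step is accepted, and $D_2\ge F(\bar x)+\kappa$ with $\kappa=\mu\lambda\rho^2/4$.

Take $\theta$ from Lemma 6. By (13), all pairs $(x_k,g_k)$ with $k\ge2$ are $k$-close once $k_0$ is large. Lemma 6 and Remark 2 show that the sequence is a run without rejections.

(b) Let $Z$ be a small closed ball about $x^*$ that excludes $x_1$. For $z\in Z$ and $0<t<\frac12$, put
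$$g_1=(x_1-z)/\lambda,\qquad g_2=tg_1,\qquad e=g_1/\|g_1\|.$$
The full step gives $x_2=z$, and (4) gives $B_2=(I-tee^T)/\lambda$. Choose a unit vector $e'\perp e$ that depends continuously on $z\in Z$.

By (16), normalize the sequence of Lemma 5 to start at $((1,0)^T,I)$. Apply (16) again with
$$A=\lambda^{-1/2}\operatorname{diag}(\sqrt{1-t},1),\qquad\vartheta=t\|g_1\|\sqrt{\lambda/(1-t)},$$
and embed the result using the frame $(e,e')$, with $I/\lambda$ on the complement. We obtain a BFGS sequence starting at $(g_2,B_2)$. It satisfies
$$0<\|g_\infty\|\le C_2t,\qquad\sum_{j\ge k}(\|s_j\|+\|y_j\|)\le C_2tw_k\quad(k\ge2), \tag{19}$$
with $C_2$ independent of $z$ and $t$.

By Proposition 1, $\nabla F$ has a Lipschitz inverse on $\mathbb R^n$. The continuous map
$$z\mapsto(\nabla F)^{-1}(g_\infty)-\sum_{j\ge2}s_j$$
therefore takes values within $O(t)$ of $x^*$. For small $t$, Brouwer's theorem gives a fixed point in $Z$. For this $z$, the iterates converge to a point $\bar x$ with $\nabla F(\bar x)=g_\infty\ne0$.

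Put $h=\|x_1-x^*\|^2/(2\lambda)$, so that $0<h<\bar\epsilon_1$. As $t\to0$,
$$D_1\to f^*+h,\qquad P_1/2\to h,\qquad\Phi(x_2,g_2)\to f^*,\qquad F(\bar x)\to f^*.$$
Since $F(x_1)\ge f^*$, the vector $g_1$ is an $\bar\epsilon_1$-gradient for small $t$. The first step is accepted because $\eta<1$, and $D_2\ge F(\bar x)+\mu h/2$. By (19), Lemma 6 covers all later steps. □

In part (a), the computed gradients stay within $2\rho$ of $\nabla F(\bar x)$, and $\rho$ may be taken arbitrarily small. The failure therefore persists under any stopping threshold smaller than $\|\nabla F(\bar x)\|$.

With rejections, the example can be simpler and needs no condition on the schedule.

**Theorem 8.** *Let $f$ and the parameters be as in Theorem 7, and let the schedule be arbitrary. For every $\bar x\ne x^*$, there are $x_1$, $B_1$ and an infinite run of Algorithm 1 with $x_k\to\bar x$. It has exactly one rejection in each iteration $k\ge2$, and $s_k^Ty_k>0$ for all $k$.*

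*Proof.* Put $\bar g=\nabla F(\bar x)$ and $\gamma=\|\bar g\|$, and choose $\rho$ as in (17). Work in a plane containing $\bar g$. For small $\theta$, put $\delta_k=\theta w_{k+2}/4$. Choose unit vectors $a_k$ with $\|\gamma a_k-\bar g\|\le\delta_k$, such that $a_1$ is not parallel to $\bar g$ and consecutive vectors are not parallel.

We write $\hat g_k$ for the gradient available at the start of iteration $k\ge2$, and $g_k$ for the recomputed one. We construct full steps $s_k\perp a_k$ with $0<\|s_k\|\le\delta_k$.

Put $g_1=\bar g-\rho a_1$. Choose such an $s_1$ with $g_1^Ts_1<0$, and a positive definite $B_1$ with $B_1s_1=-g_1$. Let $\Gamma$ be the maximum of $\Phi(x,g_1)-f^*$ over $\|x-\bar x\|\le\rho$.

Given $(g_k,B_k,s_k)$, put
$$y_k=\rho_ka_k+ts_k,\qquad\hat g_{k+1}=g_k+y_k,$$
where $0<t\le1$, $\rho_1=\rho$, and $\rho_k=\delta_k$ for $k\ge2$. Define $B_{k+1}$ by (4). Let $e\perp a_{k+1}$ be the unit vector with $a_k^Te>0$, and put
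$$g_{k+1}=\frac{\gamma B_{k+1}e}{\|B_{k+1}e\|},\qquad s_{k+1}=-\frac{\gamma e}{\|B_{k+1}e\|}.$$
As $t\to0$, we have $t\|s_k\|^2B_{k+1}\to\rho_k^2a_ka_k^T$. Hence $g_{k+1}\to\gamma a_k$ and $s_{k+1}\to0$. By (7),
$$\hat P=\hat g_{k+1}^TB_{k+1}^{-1}\hat g_{k+1}\to\infty.$$
Since $\hat g_{k+1}$ stays bounded, both radii $\|\hat g_{k+1}\|\|B_{k+1}^{-1}\|$ and $c\gamma\|B_{k+1}^{-1}\|$ tend to infinity. Fix $t$ so that both exceed $\max\{1,\delta_{k+1}\}$ and
$$\|g_{k+1}-\bar g\|\le2\delta_k,\qquad\|s_{k+1}\|\le\delta_{k+1},\qquad\eta\hat P/2>\Gamma.$$

Define $x_k=\bar x-\sum_{j\ge k}s_j$. Then $\|x_k-\bar x\|\le2\delta_k$ and $\|\hat g_2-\bar g\|\le\delta_1$. For $k\ge3$ we have $\|\hat g_k-\bar g\|\le3\delta_{k-2}$. Thus $(x_k,g_k)$ and $(x_k,\hat g_k)$ are $k$-close for $k\ge2$.

As $\theta\to0$, (17) applies to $(x_1,g_1)$, and (18) holds with $\hat g_2$ in place of $g_2$. So the first step is accepted and $D_2\ge F(\bar x)+\mu\lambda\rho^2/4$.

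In every later iteration, evaluate the first trial point exactly. It is rejected, since its actual reduction is at most $D_1-f^*\le\Gamma$. After recomputation, the full step $s_k$ lies in the trust region and is accepted by Lemma 6. All rejected radii exceed one, so every tolerance used at $x_k$ is at least
$$\bar\epsilon_1(r_1\cdots r_k)^2=\bar\epsilon_{k+1}^2/\bar\epsilon_1.$$
By Lemma 6, the prescribed gradients meet these tolerances. □

## 4. Global Convergence with Finitely Many Rejections

Put $\omega_2=\omega$ and $\omega_n=\sqrt{3/2}$ for $n\ge3$.

**Assumption 2.** $\omega_n^{-k}\log(1/\bar\epsilon_k)\to\infty$.

We first bound the growth of the matrices under arbitrary bounded changes of the gradient. In the plane, the three updates of Lemma 4 turn out to be the extreme cases.

**Lemma 9.** *Let $s_k=-B_k^{-1}g_k$ and $y_k=g_{k+1}-g_k$, with the matrices updated as in Section 2. Suppose that $\{g_k\}$ and $\{s_k\}$ are bounded and $\inf\|g_k\|>0$. Then $\log\operatorname{tr}B_k\le C\omega_n^k$ for some constant $C$.*

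*Proof.* Put $M=\operatorname{tr}B$, $m=\log M$, $d=\log\det B$ and $p=-\log P$. The symbol $\lesssim$ denotes inequality up to an additive constant independent of $k$. Since $\|g\|^2/M\le P\le\|g\|\|s\|$, we have $0\lesssim p\lesssim m$.

We claim that each step satisfies one of the following alternatives.

(i) $m_+\lesssim m$ and $d_+\lesssim d$.

(ii) $m_+\lesssim m$, and $d_+=d+t$, $p_+\lesssim p-t$ for some $t\ge0$. If $n=2$, also $2d_+\lesssim m+d+p$.

(iii) $m_+\ge m$, $d_+\lesssim d+p-m_+$ and $p_+\lesssim m+2p-2m_+$. If $n=2$, also $4m_+\lesssim m+d+3p$.

A skipped update satisfies (i). If $\tau\ge\frac13$, then $\|y\|^2/(\tau P)=O(M)$, so $m_+\lesssim m$ by (6). This gives (i) when $\tau\le2$. When $\tau>2$, take $t=\log\tau$ and use (6) and (7). For $n=2$, (8) also gives
$$\tau P=s^Ty=O(\|s\|)=O\big(\sqrt{MP/\det B}\big),$$
which completes (ii).

Now let $\tau<\frac13$. If $M_+\le2M$, then (i) holds. Otherwise (6) gives $M_+\le2\|y\|^2/(\tau P)$. Since $y$ is bounded,
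$$\tau=O\Big(\frac{\|y\|}{PM_+}\Big)=O\Big(\frac1{PM_+}\Big).$$
By (7), $P_+\ge\|y\|^2/(M\tau^2)$. These estimates give the bounds on $d_+$ and $p_+$ in (iii). For $n=2$, (8) and the boundedness of $s_+$ give $m_+\lesssim p_+ +\max\{0,d_+\}$. If $d_+\le0$, then $3m_+\lesssim m+2p\lesssim3m$, and (i) holds. If $d_+>0$, we obtain the last inequality in (iii). The claim is proved.

*Dimension $n\ge3$.* Put $W=\max\{\omega_nm,\ m/2+p\}$. Each alternative gives
$$m_+\lesssim W,\qquad m_+/2+p_+\lesssim\tfrac32m\le\omega_nW.$$
In (iii), the first inequality uses $p_+\gtrsim0$, and the second uses $m_+\ge m$ and $p\lesssim m$. Thus $W_+\lesssim\omega_nW$, which proves the assertion.

*Dimension $n=2$.* For $\zeta\ge0$ in $\mathbb R^3$, define
$$S\zeta=(\bar m,\bar d,\bar p)=(\zeta_1+\zeta_2+\zeta_3,\ 2\zeta_2+\zeta_3,\ \zeta_1+\zeta_2).$$
Put $\Psi(h)=(h,\ \bar d+\bar p-h,\ \bar m+2\bar p-2h)$ and $h^*=(\bar m+\bar d+3\bar p)/4$. Direct calculation gives
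$$SL\zeta=(\bar m,\bar d,\bar m),\qquad SR\zeta=(\bar m,\bar d+\zeta_1,\bar p-\zeta_1),\qquad SG\zeta=\Psi(h^*).$$
Since $\bar p\le\bar m$, both $S\zeta$ and $\Psi(\bar m)$ are bounded coordinatewise by $SL\zeta$.

Suppose that $(m,d,p)\le S\zeta$. We show that
$$(m_+,d_+,p_+)\lesssim ST\zeta \tag{20}$$
for some $T$ in the convex hull of $\{G,R,L\}$, with a constant independent of $\zeta$.

In case (i), take $T=L$ and use $p_+\lesssim m_+$.

In case (ii), put $t'=\min\{t,\zeta_1\}$. Since $\bar d+\zeta_1=(\bar m+\bar d+\bar p)/2$, we have
$$(m_+,d_+,p_+)\lesssim(\bar m,\bar d+t',\bar p-t').$$
The right side lies on the segment from $S\zeta$ to $SR\zeta$, which gives (20).

In case (iii), put $h=\min\{m_+,h^*\}$, so that $h\le m_+\lesssim h$. If $h\le\bar m$, take $T=L$, noting that $d_+\lesssim d$. Otherwise $(m_+,d_+,p_+)\lesssim\Psi(h)$, and $\Psi(h)$ lies on the segment from $\Psi(\bar m)$ to $SG\zeta$. This again gives (20).

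Note that $S(0,1,0)=(1,2,1)$. Let $\zeta^1$ be a sufficiently large multiple of $(0,1,0)$. By (20), there are a constant $C_3>0$ and matrices $T_k$ in the convex hull such that
$$\zeta^{k+1}=T_k\zeta^k+C_3(0,1,0)$$
satisfies $(m_k,d_k,p_k)\le S\zeta^k$ for all $k$. Lemma 3 gives $\|\zeta^k\|=O(\omega^k)$. □

**Lemma 10.** *Let $F$ be any strongly convex function with Lipschitz gradient. Suppose that, for all large $k$, $x_{k+1}=x_k-B_k^{-1}g_k$ and the matrices are updated as in Lemma 9. Suppose also that*
$$\|g_k-\nabla F(x_k)\|\le\delta_k,\qquad\omega_n^{-k}\log(1/\delta_k)\to\infty.$$
*If $\{x_k\}$ is bounded and $P_k\to0$, then $\liminf\|\nabla F(x_k)\|=0$.*

*Proof.* Otherwise Lemma 9 applies to a tail of the sequence. For some $C$ and all large $k$,
$$\|s_k\|\ge\|g_k\|/\operatorname{tr}B_k\ge\exp(-C\omega_n^k).$$
Hence $\delta_k+\delta_{k+1}=o(\|s_k\|)$. Strong convexity and Lipschitz continuity now show that $s_k^Ty_k>0$ for large $k$, and that $\|y_k\|^2/s_k^Ty_k$ is bounded. On the other hand, $\|g_k\|^2/P_k\to\infty$. By (6), the trace of $B_k$ eventually becomes negative, which is impossible. □

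**Theorem 11.** *Suppose that Assumption 2 holds. Then every infinite run of Algorithm 1 with finitely many rejections satisfies $x_k\to x^*$.*

*Proof.* By (5), $D_{k+1}\le D_k+(1-\mu)\eta\phi_k(s_k)$. Since $D_k\ge f^*$, the sequence $D_k$ has a limit $D_\infty$. All steps are eventually full, so $P_k\to0$. Also
$$\Phi(x_{k+1},g_{k+1})=\frac{D_{k+1}-\mu D_k}{1-\mu}\to D_\infty .$$
Since $\epsilon_k\le\bar\epsilon_k\to0$, we obtain $F(x_k)\to D_\infty$. In particular, $\{x_k\}$ is bounded.

By (1), Lemma 10 applies with $\delta_k=\sqrt{2\bar\epsilon_k/\lambda}$. Thus a subsequence converges to $x^*$, and $D_\infty=f^*$. Strong convexity gives $x_k\to x^*$. □

The threshold belongs to the BFGS update itself, as our last statement shows.

**Corollary 12.** *Let $F:\mathbb R^n\to\mathbb R$, $n\ge2$, be strongly convex with Lipschitz gradient, and let $\{\delta_k\}$ be positive and nonincreasing. Consider $x_{k+1}=x_k-B_k^{-1}g_k$, where $\|g_k-\nabla F(x_k)\|\le\delta_k$ and the matrices are updated as in Lemma 9.*

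1. *If $\sum\omega^{-k}|\log\delta_k|<\infty$, then every nonoptimal point is the limit of the iterates for some $x_1$, $B_1$ and admissible errors.*
2. *If $\omega_n^{-k}\log(1/\delta_k)\to\infty$ and the iterates converge, then their limit is the minimizer.*

*Proof.* For statement 1, let $\bar x$ be nonoptimal and apply Lemma 5 with $w_k=\delta_k$. Scale and embed the sequence so that $g_\infty=\nabla F(\bar x)$, and put $x_k=\bar x-\sum_{j\ge k}s_j$. By (13), $\|g_k-\nabla F(x_k)\|=O(2^{-k}\delta_k)$. A sufficiently late tail, renumbered from one, meets all the tolerances. For statement 2, convergence gives $P_k\le\|g_k\|\|s_k\|\to0$, so Lemma 10 applies. □
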